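# Convergence Analysis for $n$-Step Projection Methods with Vanishing Inner Weights and Applications to Polyhedral Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**: The $n$-step projection method of Luo, Peng and Liu is designed to solve a cyclic system of variational inequalities, with weights tending to $1$. We ask what it computes when its inner weights tend to $0$. We consider polyhedral data, operators that are strongly monotone and Lipschitz with respect to finite-rank seminorms, and the usual step sizes. The method then treats the $n$ inequalities in order of priority and converges strongly to a hierarchical solution, if one exists. The only further condition on the weights is that their products are not summable, and this condition cannot be weakened. The best rate that the method can guarantee on this class is $O(k^{-1/(n-1)})$. For $n\ge3$, one non-polyhedral level can destroy convergence, however such weights are prescribed.

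**Key words**: $n$-step projection methods; hierarchical variational inequality; lexicographic solution; convergence rate

Verma [2] analysed a two-step projection method for two coupled variational inequalities, and Luo, Peng and Liu [1] extended it to a cyclic system of $n$. In their method each step uses a different operator, but every step is averaged with the same point, the current iterate. The theorems of [1] require all weights to tend to $1$, which switches this averaging off in the limit. What does the method compute if the inner weights tend to $0$ instead? For pure projections, weights equal to $1$ lead to cycles, which have no variational characterization when $n\ge3$ [3]. Ordinary under-relaxation aims at a least-squares compromise, and can fail to converge [4]. We show that, on polyhedral problems, the method of [1] leads to a lexicographic solution.

Hierarchies with two levels are well studied [5–7]. For two-level convex minimization, a vanishing non-summable parameter suffices under mild assumptions [8,9]. The closest earlier work is Cabot's multilevel proximal method [8], together with the fixed point schemes of [10,11]. Beyond two levels, the results known to us couple the parameters of different levels. In the notation below, a typical hypothesis is a linear error bound together with $\alpha_{2,k}/\alpha_{3,k}\to0$, which excludes equal weights. Our theorem for polyhedral problems allows any number of levels, nonlinear operators that need not be gradients, and weights with no coupling, monotonicity or bounded variation. Example 1 shows that local error bounds alone would not give it. The proof uses a modified squared norm that the already solved levels cannot increase. This function is borrowed from work on polyhedral Skorokhod and play operators [12,13].

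Let $H$ be a real Hilbert space and $n\ge2$. For $i=1,\dots,n$, let $\phi_i:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $T_i:H\to H$, and let $\rho_i>0$. We call $(\phi_i,T_i,\rho_i)$ *level* $i$, and put
$$J_i=(I+\rho_i\partial\phi_i)^{-1},\qquad F_i=J_i(I-\rho_iT_i),\qquad A_i=I-F_i .$$
The system of [1] is $x_i^*=F_ix_{i+1}^*$, with indices modulo $n$. The zeros of $A_i$ are the solutions of the single inequality
$$\langle T_ix,y-x\rangle+\phi_i(y)-\phi_i(x)\ge0\qquad\forall y\in H. \tag{1}$$
The *hierarchical problem* is to find a point of $S_n$, where $S_0=H$ and
$$S_j=\{x\in S_{j-1}:\ \langle A_jx,y-x\rangle\ge0\ \ \forall y\in S_{j-1}\},\qquad j=1,\dots,n. \tag{2}$$

**Remark 1** The set $S_1$ consists of the solutions of (1) for $i=1$. If $\phi_j=0$, then (2) is the variational inequality for $T_j$ on $S_{j-1}$. If $T_j=0$ and $\phi_j$ is the indicator function $\iota_{K_j}$ of a closed convex set, then $A_j$ is the gradient of $\frac12\operatorname{dist}(\cdot,K_j)^2$. In that case $S_j$ consists of the points of $S_{j-1}$ nearest to $K_j$.

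**Definition 1** The problem is *admissible* if $S_n\ne\emptyset$ and, for each $i$, there are an orthogonal projection $Q_i$ and numbers $\gamma_i,\mu_i>0$ such that $\rho_i<2\gamma_i/\mu_i^2$ and, for all $x,y\in H$,
$$\langle T_ix-T_iy,x-y\rangle\ge\gamma_i\|Q_i(x-y)\|^2,\qquad \|T_ix-T_iy\|\le\mu_i\|Q_i(x-y)\|. \tag{3}$$

A *polyhedron* is an intersection of finitely many closed half-spaces, or $H$ itself.

**Definition 2** Level $i$ is *polyhedral* if $Q_i$ has finite rank and $H$ is covered by finitely many polyhedra, called pieces, on each of which $I-J_i$ agrees with a continuous affine map of finite rank. An admissible problem is *polyhedral* if levels $1,\dots,n-1$ are polyhedral, and either level $n$ is polyhedral or $Q_n=I$.

**Remark 2** With $Q_i=I$, Definition 1 gives the hypotheses of [1] on $T_i$ and $\rho_i$. Then $S_i$ is a single point and later levels have nothing to decide, which is why we allow other $Q_i$. The choice $Q_i=0$ gives constant operators. Condition (3) is an operator version of the composite structure in [14].

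The condition on $J_i$ holds when $\phi_i$ is a convex piecewise linear-quadratic function of finitely many linear functionals [15, Proposition 12.30]. This includes $0$, indicators of polyhedra, and maxima of finitely many affine functions. When $Q_n=I$, the function $\phi_n$ is unrestricted.

# 1 Projection Methods

The two algorithms are those of [1].

**Algorithm 1** Take $x_{1,0}\in H$, vectors $u_{i,k}\in H$, and numbers $\alpha_{i,k},r_{i,k}\ge0$ with $\alpha_{i,k}+r_{i,k}\le1$. For $k\ge0$ put $x_{n+1,k}=x_{1,k}$ and
$$\begin{aligned}x_{i,k}&=(1-\alpha_{i,k}-r_{i,k})x_{1,k}+\alpha_{i,k}F_ix_{i+1,k}+r_{i,k}u_{i,k},\qquad i=n,\dots,2,\\ x_{1,k+1}&=(1-\alpha_{1,k}-r_{1,k})x_{1,k}+\alpha_{1,k}F_1x_{2,k}+r_{1,k}u_{1,k}.\end{aligned}$$

**Algorithm 2** This is the case $\phi_i=\iota_{K_i}$, in which $J_i$ is the projection $P_{K_i}$.

The *inner weights* are $\alpha_{2,k},\dots,\alpha_{n,k}$. A run is *error-free* if all $r_{i,k}$ are $0$. We write
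$$x^k=x_{1,k},\qquad \varepsilon_{j,k}=\alpha_{1,k}\cdots\alpha_{j,k},\qquad d_j(x)=\operatorname{dist}(x,S_j).$$
Thus $0=d_0\le d_1\le\dots\le d_n$. For a single error-free step we drop $k$, and write $x=x_{n+1}$ for its input and $x^+$ for its output. Since $x_i-x=\alpha_i(x_{i+1}-x-A_ix_{i+1})$ for $2\le i\le n$, and likewise for $x^+$,
$$x^+=x-\sum_{i=1}^n\varepsilon_iA_ix_{i+1}. \tag{4}$$

Formula (4) suggests the priorities, and it also shows the difficulty. When the weights fluctuate, the earlier levels keep moving the iterate by amounts far larger than $\varepsilon_n$. Even the squares of these movements may dominate the last level. We therefore need an estimate in which the earlier levels contribute no error term.

Put $G_i=I-J_i$, $B_i=G_i(I-\rho_iT_i)$ and $\kappa_i=2\rho_i\gamma_i-\rho_i^2\mu_i^2>0$. Then $A_i=\rho_iT_i+B_i$.

**Lemma 1** For an admissible problem and all $x,y\in H$,
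$$2\langle A_ix-A_iy,x-y\rangle\ge\|A_ix-A_iy\|^2+\|B_ix-B_iy\|^2+\kappa_i\|Q_i(x-y)\|^2, \tag{5}$$
and $T_ix-T_iy$ is orthogonal to $\ker Q_i$. The maps $F_i$ and $x\mapsto x^+$ are nonexpansive, and $A_i$ is $2$-Lipschitz. The maps $Q_i,T_i,B_i,A_i$ are constant on $S_i$.

**Proof** Let $h=x-y$, $t=\rho_i(T_ix-T_iy)$ and $b=B_ix-B_iy$. As $G_i$ is firmly nonexpansive, $\langle b,h-t\rangle\ge\|b\|^2$. Hence
$$2\langle t+b,h\rangle\ge\|t+b\|^2+\|b\|^2+2\langle t,h\rangle-\|t\|^2,$$
and (3) gives (5). By (5), $F_i$ is nonexpansive, and the other Lipschitz claims follow.

If $Q_iv=0$, then $T_i(x+\tau v)=T_ix$. So $\langle T_ix-T_iy,h+\tau v\rangle\ge0$ for all real $\tau$, which proves the orthogonality. Finally, if $x,y\in S_i$, the left side of (5) is at most $0$ by (2), so every term on the right vanishes. Then $T_ix=T_iy$ by (3). ∎

For the rest of this section the problem is polyhedral. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the problem and on the radius $R$, when one is present.

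Let $t_j,b_j,a_j$ be the values of $\rho_jT_j,B_j,A_j$ on $S_j$. Note that $a_1=0$, and that $\langle a_j,\cdot\rangle$ is constant on $S_j$ by (2). For any $z\in S_j$, Lemma 1 and (2) give
$$S_j=\{y\in S_{j-1}:\ Q_j(y-z)=0,\ \ G_j(y-t_j)=b_j,\ \ \langle a_j,y-z\rangle\le0\}. \tag{6}$$
Define, independently of the choice of $z\in S_j$,
$$\omega_j(x)=\big(\|B_jx-b_j\|^2+\kappa_j\|Q_j(x-z)\|^2\big)^{1/2}.$$

We use three standard facts about a finite system of linear inequalities $\langle\nu_p,y\rangle\le\beta_p$, whose *violation* at $x$ is $\max_p(\langle\nu_p,x\rangle-\beta_p)_+$.

- If the system is consistent, the distance to its solution set is at most a constant times the violation (Hoffman [16]).
- If it is inconsistent, the violation has a positive lower bound.
- The normal cone of the solution set at a point is generated by the normals $\nu_p$ active there.

The last two follow from Farkas' lemma. All three hold in $H$, by restriction to the span of the $\nu_p$. Applying them piece by piece, as we do next, goes back to Robinson [17].

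**Lemma 2** If level $j$ is polyhedral, then $S_j$ is a polyhedron. For every $j\ge1$ and $R\ge1$,
$$d_j(x)\le C\big(d_{j-1}(x)+\omega_j(x)+\langle a_j,x-z\rangle_+\big)\qquad\text{if } d_j(x)\le R,\ z\in S_j. \tag{7}$$

**Proof** If $j=n$ and $Q_n=I$, then $S_n=\{z\}$ and (7) is immediate. So let level $j$ be polyhedral. The set $\{w:G_jw=b_j\}$ is convex, being the fixed point set of the nonexpansive map $J_j+b_j$. It is also a finite union of polyhedra, all of them cylinders over one finite-dimensional subspace. Hence it is a polyhedron. By (6) and induction, so is $S_j$.

Choose a piece $P$ containing $x-t_j$, on which $G_j$ agrees with the affine map $L$. Consider the finite linear system
$$y\in S_{j-1},\quad y-t_j\in P,\quad L(y-t_j)=b_j,\quad Q_j(y-z)=0,\quad\langle a_j,y-z\rangle\le0 .$$
Its solutions lie in $S_j$. We have
$$\|G_j(x-t_j)-b_j\|\le\|B_jx-b_j\|+\rho_j\mu_j\|Q_j(x-z)\|\le C\omega_j(x),$$
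so the violation at $x$ is at most $C$ times the bracket in (7). If the system is consistent, Hoffman's bound gives (7). Otherwise the bracket is at least $c\ge c\,d_j(x)/R$. There are finitely many pieces, so the constants are uniform. ∎

The next lemma is where polyhedrality gives more than an error bound. Near $S_p$, each of the first $p$ forces is exactly normal to $S_p$ at some nearby point.

**Lemma 3** Let levels $1,\dots,p$ be polyhedral. There is $\eta_0>0$ such that, if $1\le i\le p$ and $d_p(x)\le\eta_0$, then some $\bar x\in S_p$ satisfies
$$\|x-\bar x\|\le Cd_p(x),\qquad\langle A_ix,y-\bar x\rangle\le0\quad\forall y\in S_p .$$

**Proof** Put $s=x-\rho_iT_ix$. Since $S_p\subset S_i$, we have $\|s+t_i-x\|\le\rho_i\mu_id_p(x)$. Let $P$ be a piece of level $i$ containing $s$. The system $w\in P$, $w+t_i\in S_p$ has violation at most $Cd_p(x)$ at $s$. For small $\eta_0$ it is therefore consistent, and has a solution $\bar s$ with $\|s-\bar s\|\le Cd_p(x)$. Take $\bar x=\bar s+t_i$.

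Let $y\in S_p$. Then $G_i\bar s=G_i(y-t_i)=b_i$. Since $G_i$ is affine on $P$,
$$G_i(\bar s+\tau(s-\bar s))-b_i=\tau(G_is-b_i),\qquad0<\tau\le1 .$$
Monotonicity of $G_i$ now gives $\langle G_is-b_i,\bar x+\tau(s-\bar s)-y\rangle\ge0$. Letting $\tau\to0$, we get $\langle G_is-b_i,y-\bar x\rangle\le0$. Finally,
$$A_ix=a_i+\rho_i(T_ix-T_i\bar x)+(G_is-b_i).$$
The first term is orthogonal to $y-\bar x$, because both points lie in $S_i$. So is the second, by Lemma 1, because $Q_i(y-\bar x)=0$. ∎

The construction in the following lemma is the one credited above to [12,13]. We prove the form that we need.

**Lemma 4** Let $\mathcal N$ be a finite set of unit vectors. There is $M_0$ such that, for every $\eta>0$, there are a continuous convex function $V:H\to\mathbb R$ and a map $g:H\to H$ with the following properties for all $y,y'\in H$:

(a) $\|y\|^2\le V(y)\le\|y\|^2+M_0^2\eta^2$ and $\|g(y)-y\|\le M_0\eta$;

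(b) $V(y)\le V(y')+2\langle g(y),y-y'\rangle$;

(c) if $\nu\in\mathcal N$ and $\langle\nu,y\rangle\ge-\eta$, then $\langle\nu,g(y)\rangle\ge0$.

**Proof** Let $\mathcal E$ be the finite family of orthogonal complements of subsets of $\mathcal N$. It contains $H$. Let $\sigma\in(0,1]$ be a lower bound for the nonzero numbers $\|P_E\nu\|$, where $E\in\mathcal E$ and $\nu\in\mathcal N$. Put $M=2+4/\sigma^2$, $M_0=M^{|\mathcal N|/2}$ and
$$V(y)=\max_{E\in\mathcal E}\big(\|P_Ey\|^2+\eta^2M^{\operatorname{codim}E}\big).$$
Given $y$, choose a maximizing $E$, of codimension $p$, and set $g=g(y)=P_Ey$. Comparison with $H$ gives $\|y-g\|^2\le\eta^2M^p$, and (a) follows. The inequality $\|P_Ey'\|^2\ge\|g\|^2+2\langle g,y'-y\rangle$ gives (b).

Suppose that $\langle\nu,y\rangle\ge-\eta$ but $\langle\nu,g\rangle<0$. Then $P_E\nu\ne0$ and $|\langle\nu,g\rangle|\le2\eta M^{p/2}$. The subspace $E'=E\cap\nu^\perp$ belongs to $\mathcal E$ and has codimension $p+1$. Moreover,
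$$\|P_{E'}y\|^2+\eta^2M^{p+1}=\|g\|^2-\frac{\langle\nu,g\rangle^2}{\|P_E\nu\|^2}+\eta^2M^{p+1}\ge\|g\|^2+2\eta^2M^p>V(y).$$
This contradiction proves (c). ∎

Consider an error-free step with $d_n(x)\le R$ and $\alpha_2,\dots,\alpha_n\le\delta$. For $z=P_{S_n}x$ we have $\|F_ix_{i+1}-z\|\le\|x_{i+1}-z\|+\|a_i\|$. Hence all the points $x_{i+1}$ and $F_ix_{i+1}$ lie within $R+\sum_i\|a_i\|$ of $z$. Therefore
$$\|A_ix_{i+1}\|\le C,\qquad\|x_{i+1}-x\|\le C\delta,\qquad1\le i\le n. \tag{8}$$
Also $\varepsilon_i\le\delta\varepsilon_j$ whenever $i>j$.

For each polyhedral level $p$, fix a description of $S_p$ by finitely many half-spaces, and let $\mathcal N_p$ be the set of their unit outer normals.

**Lemma 5** Let levels $1,\dots,p$ be polyhedral, with $p\ge1$, and let $R\ge1$. There are $\delta_0,C_1>0$ with the following property. Suppose that $0<\delta\le\delta_0$ and that an error-free step satisfies
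$$d_n(x)\le R,\qquad d_p(x)\le\delta,\qquad\alpha_2,\dots,\alpha_n\le\delta .$$
Then $\|x^+-x\|\le C\delta$ and $d_p(x^+)\le C_1\delta$. If $V,g$ come from Lemma 4 with $\mathcal N\supset\mathcal N_p$ and $\eta=C_1\delta$, then for every $z\in S_p$,
$$V(x^+-z)\le V(x-z)-2\sum_{i>p}\varepsilon_i\langle A_ix_{i+1},g(x^+-z)\rangle. \tag{9}$$

**Proof** The map $A_1$ vanishes on $S_p$, so $\|A_1x_2\|\le2d_p(x_2)\le C\delta$. By (4) and (8), $\|x^+-x\|\le C\delta$.

For small $\delta_0$, Lemma 3 applies to $x_{i+1}$ for each $i\le p$. It gives $\bar x_i\in S_p$ with $\|x^+-\bar x_i\|\le C_1\delta$, such that $A_ix_{i+1}$ is a nonnegative combination of normals $\nu\in\mathcal N_p$ active at $\bar x_i$. Each such normal satisfies $\langle\nu,\bar x_i-z\rangle\ge0$, and hence $\langle\nu,x^+-z\rangle\ge-\eta$. By Lemma 4(c),
$$\langle A_ix_{i+1},g(x^+-z)\rangle\ge0,\qquad i\le p .$$
Lemma 4(b) and (4) now give (9). ∎

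**Lemma 6** Let $1\le j\le n$ and $R\ge1$. There is $\delta_0>0$ with the following property. Suppose that $0<\delta\le\delta_0$ and that an error-free run satisfies
$$d_n(x^k)\le R,\qquad d_{j-1}(x^k)\le\delta,\qquad\alpha_{2,k},\dots,\alpha_{n,k}\le\delta\qquad(l\le k<m).$$
Then
$$d_j(x^m)\le C\delta+\exp\Big(-c\sum_{k=l}^{m-1}\varepsilon_{j,k}\Big)d_j(x^l). \tag{10}$$

**Proof** We estimate one step. First let $j=1$, and put $x'=x-\varepsilon_1A_1x$. By (5), (7) and $\varepsilon_1\le1$,
$$d_1(x')^2\le d_1(x)^2-\varepsilon_1\omega_1(x)^2\le(1-2c\varepsilon_1)d_1(x)^2 .$$
By (4) and (8), $\|x^+-x'\|\le C\varepsilon_1\delta$. Thus $d_1(x^+)\le(1-c\varepsilon_1)d_1(x)+C\varepsilon_1\delta$, and iteration gives (10).

Now let $j\ge2$. Apply Lemma 5 with $p=j-1$, taking for $\mathcal N$ the set $\mathcal N_{j-1}$ together with $a_j/\|a_j\|$ if $a_j\ne0$. The same $V$ serves for all $k$. Define
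$$W(x)=\min_{z\in S_j}V(x-z),\qquad\text{so that}\qquad d_j^2\le W\le d_j^2+C\delta^2. \tag{11}$$
The minimum exists because $S_j$ is closed and convex, and $V$ is continuous, convex and coercive. Let $z$ attain it for the input $x$. Write $d=d_j(x)$ and $g=g(x^+-z)$. Since $\|x-z\|^2\le W(x)$, we have
$$\|g-(x-z)\|\le C\delta,\qquad\|g\|\le d+C\delta. \tag{12}$$

By (2), $\langle a_j,x^+-z\rangle\ge-\|a_j\|d_{j-1}(x^+)\ge-\|a_j\|\eta$. Lemma 4(c) therefore gives $\lambda:=\langle a_j,g\rangle\ge0$. Using (5), (8), (12) and $\|A_jx-a_j\|\le2d$, we obtain
$$\begin{aligned}\langle A_jx_{j+1},g\rangle&=\lambda+\langle A_jx-a_j,x-z\rangle+\langle A_jx-a_j,g-(x-z)\rangle+\langle A_jx_{j+1}-A_jx,g\rangle\\&\ge\lambda+\tfrac12\omega_j(x)^2-C\delta(d+\delta).\end{aligned}$$
The terms of (9) with $i>j$ have total size at most $C\varepsilon_j\delta(d+\delta)$. Hence
$$W(x^+)\le W(x)-\varepsilon_j\big(2\lambda+\omega_j(x)^2\big)+C\varepsilon_j\delta(d+\delta). \tag{13}$$

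By (7) and (12), $d\le C(\delta+\omega_j(x)+\lambda)$. Multiply by $d$, and use $\lambda d\le R\lambda$ and Young's inequality. This gives $d^2\le C(\delta^2+\omega_j(x)^2+\lambda)$. Insert this in (13), absorb the term $\delta d$ by Young's inequality, and use (11). For some $c\le\frac12$ we find
$$W(x^+)\le(1-2c\varepsilon_j)W(x)+C\varepsilon_j\delta^2 .$$
Iteration gives $W(x^m)\le\exp(-2c\sum_k\varepsilon_{j,k})W(x^l)+C\delta^2$, and (11) yields (10). ∎

# 2 Applications

We begin with two estimates that hold for arbitrarily varying small inner weights.

**Theorem 1** For every polyhedral problem there are $\delta_*,C_*>0$ with the following property. Let $0<\delta\le\delta_*$, and let an error-free run of Algorithm 1 satisfy $\alpha_{i,k}\le\delta$ for $2\le i\le n$ and $l\le k<m$. Then
$$\|x^m-z\|\le\|x^l-z\|+C_*\delta\qquad\forall z\in S_n. \tag{14}$$
If also $d_n(x^l)\le R$, where $R\ge1$, then
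$$d_n(x^m)\le C\delta+C\exp\Big(-c\sum_{k=l}^{m-1}\alpha_{1,k}\cdots\alpha_{n,k}\Big)d_n(x^l), \tag{15}$$
where $c,C>0$ depend only on the problem and on $R$.

**Proof** Fix $C_2\ge1$ and $\delta_0\le1$ such that Lemma 6 holds with these constants for $R=1$ and every $j$. If level $n$ is polyhedral, let $\delta_0$ also suit Lemma 5 with $p=n$ and $R=1$. Put $\delta_*=\delta_0/C_2^n$.

Let $z\in S_n$, and let $y^k$ be the run with the same weights that starts from $y^l=z$. We claim that
$$d_j(y^k)\le C_2^j\delta\qquad(0\le j\le n,\ l\le k\le m).$$
This is clear for $k=l$ and for $j=0$. Suppose that it holds at all indices before $k$. Lemma 6 on $[l,k)$, with $C_2^{j-1}\delta$ in place of $\delta$, then gives it at $k$, because $d_j(y^l)=0$.

If $Q_n=I$, the claim says that $\|y^m-z\|\le C_2^n\delta$. Otherwise level $n$ is polyhedral, and we apply Lemma 5 with $p=n$ and with $C_2^n\delta$ in place of $\delta$. The sum in (9) is empty, so
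$$\|y^m-z\|^2\le V(y^m-z)\le V(0)\le C\delta^2 .$$
In both cases $\|y^m-z\|\le C_*\delta$, with $C_*$ independent of $z$. Each step is nonexpansive, so $\|x^m-y^m\|\le\|x^l-z\|$. This proves (14).

Put $D=d_n(x^l)$ and $\tau_k=\sum_{h=l}^{k-1}\varepsilon_{n,h}$. By (14),
$$d_n(x^k)\le D+C_*\delta\le R':=R+C_*\delta_*\qquad(l\le k\le m).$$
We show by induction on $j$ that there are $\Gamma_j\ge1$ and $c_j>0$, depending only on the problem and on $R$, with
$$d_j(x^k)\le\Gamma_j(\delta+e^{-c_j\tau_k}D)\qquad(l\le k\le m). \tag{16}$$
For $j=0$ take $\Gamma_0=c_0=1$. Assume (16) for $j-1$, and fix $k$. Let $h\ge l$ be the first index with $\tau_h\ge\tau_k/2$. Then $h\le k$ and $\tau_k-\tau_h\ge\tau_k/2-1$. On $[h,k)$, the inner weights and the distances to $S_{j-1}$ are at most
$$\delta'=\Gamma_{j-1}(\delta+e^{-c_{j-1}\tau_k/2}D).$$
Let $\delta_0'$ be the threshold of Lemma 6 for the radius $R'$. If $\delta'>\delta_0'$, then $d_j(x^k)\le R'\delta'/\delta_0'$. Otherwise Lemma 6 and $\varepsilon_j\ge\varepsilon_n$ give
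$$d_j(x^k)\le C\delta'+e^{-c(\tau_k/2-1)}(D+C_*\delta).$$
Both bounds have the form (16). The case $j=n$, $k=m$ is (15). ∎

**Theorem 2** Let the problem be polyhedral, and let Algorithm 1 satisfy

(i) $\alpha_{i,k}\to0$ as $k\to\infty$, for $i=2,\dots,n$;

(ii) $\sum_k\alpha_{1,k}\alpha_{2,k}\cdots\alpha_{n,k}=\infty$;

(iii) $\sum_kr_{i,k}<\infty$ and $\{u_{i,k}\}_k$ is bounded, for $i=1,\dots,n$.

Then, from every starting point, all $n$ sequences $\{x_{i,k}\}_k$ converge strongly to one point $x^*\in S_n$.

Suppose moreover that the run is error-free, that $\alpha_{1,k}=1$, and that $\alpha_{i,k}=\min\{1,\Lambda(k+1)^{-q}\}$ for $i\ge2$. Then
$$\|x^k-x^*\|=O(k^{-q})$$
if $0<q<1/(n-1)$ and $\Lambda>0$. The same holds for $q=1/(n-1)$ if $\Lambda$ exceeds a constant depending only on the problem.

**Proof** First let the run be error-free. Choose positive $\delta_l\to0$ that bound the inner weights from index $l$ on. By (14) the run is bounded, so one radius $R$ serves for all $l$. By (15) and (ii), $\limsup_md_n(x^m)\le C\delta_l$ for all large $l$. Hence $d_n(x^m)\to0$. Taking $z=P_{S_n}x^l$ in (14), we get
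$$\|x^m-x^l\|\le2d_n(x^l)+C_*\delta_l\qquad(m\ge l,\ l\text{ large}). \tag{17}$$
So the run is Cauchy, and its limit lies in $S_n$.

In general, let $\Phi_k$ be the error-free step at index $k$, and put $r_k=\sum_ir_{i,k}$. Since the $F_i$ are nonexpansive,
$$\|x^{k+1}-\Phi_kx^k\|\le\sum_ir_{i,k}\|u_{i,k}-x^k\|.$$
Let $y^k$ be any error-free run with the same weights. It is bounded, so
$$\|x^{k+1}-y^{k+1}\|\le(1+r_k)\|x^k-y^k\|+O(r_k).$$
Thus $x^k$ is bounded, and the numbers $\|x^{k+1}-\Phi_kx^k\|$ are summable. The error-free run started from $x^l$ at index $l$ converges to some $z_l\in S_n$, and
$$\limsup_m\|x^m-z_l\|\le\sum_{k\ge l}\|x^{k+1}-\Phi_kx^k\|\longrightarrow0\qquad(l\to\infty).$$
Therefore $x^k$ is Cauchy, with limit $x^*\in S_n$. By (i) and (iii), $x_{i,k}-x^k\to0$ for each $i$.

For the rate, apply (15) on $[l,2l)$ for large $l$, with $R=1$ and $\delta=\Lambda l^{-q}$. The sum in the exponent is at least $\frac12\Lambda^{n-1}(2l)^{1-q(n-1)}$. In either of the stated cases, the coefficient of $d_n(x^l)$ is therefore at most $\frac14$ for large $l$. Since $q\le1$,
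$$(2l)^qd_n(x^{2l})\le2C\Lambda+\tfrac12\,l^qd_n(x^l).$$
So $d_n(x^l)=O(l^{-q})$ along powers of $2$, and then for all $l$ by (14). Let $m\to\infty$ in (17), with $\delta_l=\Lambda l^{-q}$. ∎

For projections onto polyhedra, no solvability or boundedness assumption is needed.

**Theorem 3** Let $K_1,\dots,K_n$ be nonempty polyhedra in $H$, possibly with empty intersection, and let all $T_i$ be $0$. Under (i)–(iii), Algorithm 2 converges strongly to a point of $K_1$ that minimizes
$$\big(\operatorname{dist}(x,K_2),\dots,\operatorname{dist}(x,K_n)\big)$$
over $K_1$ in the lexicographic order.

**Proof** By Remark 1, $S_1=K_1$ and $S_n$ is the set of these minimizers. If $S_{j-1}$ is a nonempty polyhedron, so is $K_j-S_{j-1}$. It has an element $v$ of least norm, and $S_j=S_{j-1}\cap(K_j-v)$ is again a nonempty polyhedron. Thus $S_n\ne\emptyset$, and Theorem 2 applies with all $Q_i=0$. ∎

A single linear problem shows that condition (ii), the term $C\delta$ in (15), and the exponent $1/(n-1)$ are all sharp for this method. We make no claim about the rates of other methods.

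**Theorem 4** There are a polyhedral problem in $\mathbb R^n$ with $S_n=\{0\}$ and a starting point such that every error-free run from that point, with arbitrary weights in $[0,1]$, has the following properties:

(a) if (ii) fails, then $x^k\not\to0$;

(b) if $\alpha_{i,k}=\alpha_i>0$ for all $i,k$, then $x^k\to(\alpha_2,\dots,\alpha_n,0)$;

(c) $\limsup_kk^{1/(n-1)}\|x^k\|>0$.

**Proof** Let $e_1,\dots,e_n$ be the standard basis, and put $e_0=0$. Take
$$\phi_i=0,\qquad\rho_i=1,\qquad T_ix=\tfrac12\langle x,e_i\rangle e_i-e_{i-1},\qquad x^0=e_n .$$
Then (3) holds with $Q_i$ the projection onto $\mathbb Re_i$ and $\gamma_i=\mu_i=\frac12$. Also $S_j=\{e_1,\dots,e_j\}^\perp$.

Write $\xi_{j,k}=\langle x^k,e_j\rangle$. For $j<n$, the $j$th coordinate of $x_{j+1,k}$ is $\xi_{j,k}+\alpha_{j+1,k}$. With $\varepsilon_{n+1,k}=0$, formula (4) therefore reads
$$\xi_{j,k+1}=\big(1-\tfrac12\varepsilon_{j,k}\big)\xi_{j,k}+\tfrac12\varepsilon_{j+1,k},\qquad1\le j\le n. \tag{18}$$
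In particular $\xi_{n,m}=\prod_{k<m}(1-\frac12\varepsilon_{n,k})>0$. Statements (a) and (b) follow.

For (c), put $q=1/(n-1)$ and suppose that $\|x^k\|=o(k^{-q})$. Let $E_j(l)=\sum_{k=l}^{2l-1}\varepsilon_{j,k}$. Summing (18) gives
$$E_{j+1}(l)\le o(l^{-q})\,(1+E_j(l)),\qquad j<n .$$
Since $E_1(l)\le l$, induction gives $E_j(l)=o(l^{1-(j-1)q})$ for $2\le j\le n$. Thus $E_n(l)\to0$, and so $\xi_{n,2l}/\xi_{n,l}\to1$. Along powers of $2$ this contradicts $0<\xi_{n,l}=o(l^{-q})$. ∎

Finally, no choice of weights can compensate for a lack of polyhedrality.

**Theorem 5** Let $n\ge3$, and fix any weights satisfying (i) and (ii). There is an admissible problem in $\mathbb R^2$, with all $T_i=0$, levels $2,\dots,n$ polyhedral and $S_n=\{0\}$, for which the error-free run from $0$ does not converge. If $n\ge4$, there is also such a problem in $\mathbb R^3$ in which every $\phi_i$ is an indicator function.

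**Proof** Let $f\ge0$ be a convex Lipschitz function of $(s,t)\in\mathbb R^2$ with $f(0)=0$. We attach two problems to $f$, both with all $T_i=0$ and $\rho_i=1$.

- In $\mathbb R^2$, take $\phi_1=f$, $\phi_2=\iota_{\{t\ge1\}}$ and $\phi_3=\iota_{\{0\}}$.
- In $\mathbb R^3$, take for $\phi_1,\dots,\phi_4$ the indicators of $\operatorname{epi}f$, $\mathbb R^2\times\{0\}$, $\{t\ge1\}$ and $\{0\}$. Here we identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$.

All remaining $\phi_i$ are $0$. Fix either version. If the zero set of $f$ is compact and lies in $\{t<1\}$, the hierarchical solution is its point of least norm among those with largest $t$.

We first check that finitely many iterates depend continuously on $f$. Add to $f$ a convex $\lambda$-Lipschitz function $\psi\ge0$ with $\psi(0)=0$, and let $J_1'$ be the new resolvent. In the first version, $J_1'x=J_1(x-w)$ for some $w\in\partial\psi(J_1'x)$, so $\|J_1'x-J_1x\|\le\lambda$. In the second, raising $J_1x$ vertically by $\lambda\|x\|$ gives a point of $\operatorname{epi}(f+\psi)\subset\operatorname{epi}f$. Hence
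$$\|J_1'x-J_1x\|^2\le\|x-J_1'x\|^2-\|x-J_1x\|^2\le(2\lambda+\lambda^2)\|x\|^2 .$$
All maps involved are nonexpansive. So, for fixed $k$, the change in $x^k$ tends to $0$ with $\lambda$, uniformly in $\psi$.

For $m\ge1$ put $v_m=((-1)^m,3^{-m})$, and let $\Delta_m$ be the triangle with vertices $(-2,0)$, $(2,0)$ and $v_m$. These triangles decrease to the segment $[-2,2]\times\{0\}$. Let $\ell_m$ be the violation of the three inequalities defining $\Delta_m$, written with unit normals. It is convex, piecewise affine and $1$-Lipschitz, with zero set $\Delta_m$.

Start with $\eta_1=1$ and $k_0=0$. Given $\eta_1,\dots,\eta_m>0$, put $f_m=\sum_{p\le m}\eta_p\ell_p$. The problem attached to $f_m$ is polyhedral, with unique solution $v_m$. By Theorem 2, its iterate at some index $k_m>k_{m-1}$ lies within $\frac14$ of $v_m$. Choose $\lambda_m>0$ such that every perturbation $\psi$ as above with $\lambda\le\lambda_m$ moves this iterate by less than $\frac14$. Set
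$$\eta_{m+1}=2^{-m-1}\min\{1,\lambda_1,\dots,\lambda_m\}.$$

Now take $f=\sum_p\eta_p\ell_p$. Its zero set is the segment, so $S_n=\{0\}$. For every $m$, the function $f-f_m$ is an allowed perturbation of $f_m$. Hence the run for $f$ satisfies $\|x^{k_m}-v_m\|<\frac12$. The first coordinate of $x^{k_m}$ is alternately below $-\frac12$ and above $\frac12$, so the run does not converge. ∎

The function just constructed may be extremely flat. The next example shows that Theorem 2 also fails for a first level that is analytic, with quadratic growth, near the solution.

**Example 1** Let $n=3$, $H=\mathbb R^2$ and $\rho_i=1$. Let $\phi_1(s,t)=t^2/(2s)$ for $s>0$, with $\phi_1(0,0)=0$ and $\phi_1=+\infty$ elsewhere. Take
$$T_1=T_3=0,\qquad T_2\equiv(0,-1),\qquad\phi_2=0,\qquad\phi_3=\iota_{\{s=1\}} .$$
Then $S_1=S_2=[0,\infty)\times\{0\}$ and $S_3=\{(1,0)\}$. Let $\alpha_{1,k}=1$ and $\alpha_{2,k}=\alpha_{3,k}=\alpha_k\downarrow0$, with $\sum_k\alpha_k^2=\infty$. Conditions (i) and (ii) hold.

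Suppose that an error-free run $(s_k,t_k)$ converged to $(1,0)$. For large $k$, with $w_k=t_{k+1}/s_{k+1}$, the iteration reads
$$s_{k+1}=s_k-\alpha_k^2(s_k-1)+\tfrac12w_k^2,\qquad t_{k+1}=t_k+\alpha_k-w_k .$$
Since $\frac12w_k^2\ge\alpha_kw_k-\frac12\alpha_k^2$,
$$s_{k+1}-s_k\ge\alpha_k^2\big(\tfrac32-s_k\big)-\alpha_k(t_{k+1}-t_k).$$
The last term has bounded partial sums, by summation by parts. Hence $s_k\to\infty$, a contradiction.

# 内层权重趋于零的 $n$ 步投影算法及其在多面体分层问题中的应用

**摘要:** 对于有解的多面体分层问题（算子关于有限秩半范数强单调且 Lipschitz 连续，步长满足通常条件），证明了当内层权重趋于零且全部权重之积不可和时，$n$ 步投影算法强收敛于分层解。不可和条件不能减弱，该算法在此类问题上可保证的最优速度为 $O(k^{-1/(n-1)})$。当 $n\ge3$ 时，对任意给定的此类权重，一个非多面体层即可使迭代不收敛。

**关键词:** $n$ 步投影算法; 分层变分不等式; 字典序解; 收敛速度
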